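\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bI}{\breve{\mathcal{I}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\textbf{A Simpler Proof of the Portfolio Decomposition under Time-Varying Incomplete Preferences with Differentiable Index Sets}}
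\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler, self-contained proof of the optimal investment formula in \cite[Xia, 2023, Thm.~4]{X}. For an investor whose tastes range over a random convex index set, this formula splits each optimal portfolio into a mean--variance part and hedges against market, commodity price, and indecisiveness risk. We vary one Brownian increment at a time and write the index set in polar coordinates. The formula then follows from one-variable calculus and the implicit function theorem. The original statement leaves several hypotheses unstated, and a counterexample shows that it fails if they are all omitted. We assume that the market and the support function of the index set are Malliavin-differentiable, the latter with a square-integrable derivative bound; that the first-order conditions are smoothly invertible and admit a budget multiplier; that the terms involved are integrable; and that the moving boundary does not cross the singular part of the nonnegative scalarization weight. Under uniform integrability, the formula extends as a limit to weights violating the last condition.
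\end{abstract}

\section{Introduction}\label{s:1}

This paper concerns an investor in a complete Brownian market who judges consumption by a family of utility functions $\{u_i:i\in\I_s\}$, where the convex index set $\I_s\subseteq\R^d$ moves randomly over time. Each weight $w$ on the indices selects an efficient consumption--bequest plan. The main theorem of \cite[Xia, 2023]{X}, numbered Theorem 4 there, identifies the portfolios that finance these plans. Its distinctive term is an integral over the boundary of $\I_s$, which hedges changes in the range of tastes.

A one-dimensional case shows where this term comes from. Suppose that $\I_s=[0,Y_s]$, that utility is logarithmic, and that the weight has a density $w_i$. Deflated expenditure at time $s$ is then proportional to $\int_0^{Y_s}w_i\,\dd i$. A Brownian shock at an earlier time $t$ changes this integral at the rate $w_{Y_s}\D_tY_s$, where $\D$ is the Malliavin derivative, and the investor hedges that change. Seen from an interior point, a convex body in $\R^d$ is a union of such intervals, one in each direction. We show that the general case needs little more geometry than this.

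The original proof has a geometric part and an analytic part. The geometric part chooses dense families of selectors, discretizes their running extrema in every direction, and splits the boundary of a convex hull into two pieces, one of which is treated by Carath\'eodory's theorem. The analytic part invokes the Clark--Ocone formula and the Leibniz--Reynolds transport theorem for differential forms. We make three simplifications:
\begin{itemize}
\item The geometric construction is replaced by the explicit expression (\ref{e:gauge}) for the boundary and one lemma on scalar suprema.
\item Differentiation takes place in one real variable. The transport theorem becomes the substitution rule, and the Clark--Ocone formula becomes integration by parts against a normal density. Both are proved here.
\item A single identity, (\ref{e:dexp}), treats consumption and bequest together and produces all four portfolio components.
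\end{itemize}
No result of \cite[Xia, 2023]{X} is used.

\subsection{Literature review}

Multi-utility representations are developed in \cite[Evren and Ok, 2011]{EO}, and portfolio problems with finitely many criteria in \cite[Hamel and Wang, 2017]{HW} and \cite[Rudloff and Ulus, 2021]{RU}. The model with a stochastic index set and the formula proved below are due to \cite[Xia, 2023]{X}, which contains the only earlier proof we know of.

The martingale method goes back to \cite[Karatzas et al., 1987]{KLS} and \cite[Cox and Huang, 1989]{CH}. Obtaining the portfolio by differentiating the cost of the optimal plan is the approach of \cite[Ocone and Karatzas, 1991]{OK} and \cite[Detemple et al., 2003]{DGR}, and we retain it.

The individual tools are also known. Absolute continuity along Cameron--Martin lines is studied in \cite[Sugita, 1985]{Su}. Deriving the formula of \cite[Clark, 1970]{C} from integration by parts is an idea of \cite[Bismut, 1981]{B}, and an $L^1$ version of that formula appears in \cite[Karatzas et al., 1991]{KOL}. Our lemma on suprema is a variant of \cite[Nualart, 2006, Prop.~2.1.10]{N}. Differentiating weighted volumes through radial functions is a device from convex geometry; see \cite[Huang et al., 2016]{HLYZ} and \cite[Kryvonos and Langharst, 2021]{KL}. For transport theorems on general moving domains, see \cite[Flanders, 1973]{F} and \cite[Seguin, 2018]{Se}. Our contribution is to combine these tools into a short proof and to clarify its hypotheses.

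\subsection{Scope of the result}

We obtain the original formula for any numbers of assets, goods, and preference parameters. Utility need not be additive across goods, coefficients need not be Markovian, and the index set may have corners, lose its interior, or carry no weight.

We do not prove the statement literally as printed, because in that form it is false (Example 1). We write out three groups of hypotheses.
\begin{itemize}
\item Assumption \ref{as:1} is Malliavin differentiability of the market and the index set. The original proof assumes the former along the way. It infers the latter from the density of $\DD^{1,2}$ in $L^2$, which does not suffice. Proposition \ref{pro:1} gives conditions on the index dynamics under which it holds.
\item Assumption \ref{as:2} says that the multiplier, inverse marginal utilities, and inverse Hessian appearing in the formula exist.
\item Assumption \ref{as:3} gives the boundary integrals a classical meaning and imposes absolute integrability. It restricts the singular part of the weight. Proposition \ref{pro:2} removes that restriction in a limiting sense, under uniform integrability.
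\end{itemize}

\subsection{Structure of paper}

Section \ref{s:2} sets up the model. Section \ref{s:3} states the theorem and gives two counterexamples, and Section \ref{s:4} concludes. Proofs are in Appendix \ref{A}. They rely on four facts about differentiation along lines, which are proved in Appendix \ref{B}.

\section{Problem formulation}\label{s:2}

Let $W$ be the $m$-dimensional Brownian motion on the canonical space $(\Omega,\mathcal F,\PP)$ over $[0,T]$. Its augmented filtration is $(\mathcal F_t)$, and $\E_t:=\E[\,\cdot\,|\mathcal F_t]$. The Malliavin derivative $\D_tZ$ of a scalar $Z$ is a column in $\R^m$. For a vector $Z$, it is the matrix with one such column per component. We write $\|\D Z\|$ for its $L^2([0,T])$ norm. Derivatives and conditional expectations of measurable families are taken in jointly measurable versions.

\subsection{Market setup}

The risky assets have an invertible volatility matrix $\sigma$ and a market price of risk $\theta$ with $\int_0^T|\theta_t|^2\dd t<\infty$ a.s. With bounded short rate $r$, the state price density and the vector of $n$ positive commodity prices satisfy
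\[
\dd\xi_t=-\xi_t(r_t\dd t+\theta_t\tr\dd W_t),\quad\xi_0=1,\qquad
\dd P_t=\diag(P_t)(\mu_{P,t}\dd t+\sigma_{P,t}\dd W_t).
\]
A plan $(c,X_T)$ consists of an adapted consumption process in $\R^n_+$ and a nonnegative bequest. Its expenditure is $C:=P\cdot c$. An adapted portfolio $\Pi$ with $\int_0^T|\sigma_t\tr\Pi_t|^2\dd t<\infty$ a.s.\ \emph{finances} the plan if the solution of
\[
\dd X_t=(r_tX_t-C_t)\dd t+\Pi_t\tr\sigma_t(\dd W_t+\theta_t\dd t),
\]
started from the given $X_0>0$, stays nonnegative and ends at the bequest. We prove uniqueness in this class, so it also holds in the smaller class of portfolios admitted in \cite[Xia, 2023]{X}.

\subsection{Time-varying incomplete preferences}

Let $\cR\subseteq\R^d$ be a fixed closed convex parameter space. The index set is
\[
\I_s=\cR\cap\bI_s,
\]
where $\bI$ is a measurable adapted process of nonempty compact convex sets. We describe such a set $K$ by its support function $h_K(\nu):=\max_{i\in K}i\cdot\nu$, $\nu\in\Sph$. Suprema over $\nu$ are always taken over a countable dense set.

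\begin{definition}
A family of random variables is \emph{dominated} by $\Lambda\in L^2(\Omega)$ if each member $Z$ belongs to $\DD^{1,2}$ and satisfies $\|\D Z\|\le\Lambda$ a.s.
\end{definition}

\begin{lemma}\label{lem:1}
If a countable family is dominated by $\Lambda$ and its supremum is a.s.\ finite, then the supremum is dominated by $\Lambda$.
\end{lemma}

\begin{assumption}\label{as:1}
The following hold for each $s\in[0,T]$.\\
(i) $\log\xi_s$ and the components of $\log P_s$ belong to $\DD^{1,1}$.\\
(ii) The family $\{h_{\bI_s}(\nu):\nu\in\Sph\}$ is dominated by some $\Lambda_s$.
\end{assumption}

For $t\le s$, define $H_\xi$ and $H_P$ by
\begin{equation}\label{e:H}
\D_t\log\xi_s=-(\theta_t+H_{\xi,t,s}),\qquad \D_t\log P_s=\sigma_{P,t}\tr+H_{P,t,s}.
\end{equation}
These are the defining relations in \cite[Xia, 2023, (A.8) and (A.13)]{X}.

The theorem needs no further structure on $\bI$. The particular dynamics considered in \cite[Xia, 2023]{X} are
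\begin{equation}\label{e:dyn}
\bI_s=I_{1,s}+L_s+\overline{\mathrm{co}}\bigcup_{v\le s}I_{3,v},\qquad L_s:=\bigcap_{v\le s\wedge\tau}I_{2,v},
\end{equation}
where $\tau$ is the first time the intersection is a single point and $L_s$ is assumed nonempty. Each $I_q$ is a continuous set-valued It\^o process with a nonrandom initial set, a set-valued drift $f_q$, and diffusion coefficients $g_{q,k}$, $k\ge1$. In terms of support functions, this means
\begin{equation}\label{e:ito}
h_{I_{q,s}}(\nu)=h_{I_{q,0}}(\nu)+\int_0^sh_{f_{q,v}}(\nu)\,\dd v+\sup_k\,\nu\cdot\int_0^sg_{q,k,v}\,\dd W_v.
\end{equation}

\begin{proposition}\label{pro:1}
(i) Suppose that the family $\{h_{I_{q,s}}(\nu)\}_{q,s,\nu}$ is dominated. Then (\ref{e:dyn}) satisfies Assumption \ref{as:1}(ii) if $I_2$ is nonrandom, or if $d=1$, or if $\bigcap_{v\le T}I_{2,v}$ a.s.\ contains a ball of nonrandom radius $\kappa>0$.

(ii) That family is dominated if $I_{q,s}=\mathrm{cl}\{Y_{q,k,s}:k\ge1\}$ for selectors whose coordinates form a dominated family. It is also dominated if the $h_{f_{q,v}}(\nu)$ and $g_{q,k,v}$ belong to $\DD^{1,2}$ and, for some $\lambda\in L^2([0,T]\times\Omega)$,
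\[
|h_{f_{q,v}}(\nu)|+\|\D h_{f_{q,v}}(\nu)\|\le\lambda_v,\qquad
\sum_{q,k}\E\int_0^T\big(|g_{q,k,v}|^2+\|\D g_{q,k,v}\|^2\big)\dd v<\infty.
\]
\end{proposition}

In all three examples of \cite[Xia, 2023]{X}, $I_2$ is nonrandom.

\subsection{Multi-utility maximization}

A \emph{weight} is a nonzero finite nonnegative Borel measure $w$ on $\cR$, and $\langle w,\varphi\rangle_{\I_s}:=\int_{\I_s}\varphi\,\dd w$. Given $w$, the investor maximizes
\begin{equation}\label{e:V}
\E\bigg[\int_0^T\langle w,u(s,c_s)\rangle_{\I_s}\dd s+\frac AT\,U(X_T)\bigg],\qquad A:=\int_0^Tw(\I_s)\,\dd s,
\end{equation}
subject to $\E[F]\le X_0$, where
\[
F:=\int_0^T\xi_sC_s\,\dd s+\xi_TX_T
\]
is the deflated cost of the plan. The set-valued optimal investment policy $\Pi^*$ of \cite[Xia, 2023, Sect.~5.1]{X} is formed by collecting, as $w$ varies, the portfolios that finance these maximizers, and taking the $L^1$-closure at each time.\footnote{Weights arise from the usual separation argument, which is not needed below. Let the multi-criteria objective $V$ be concave on the budget set $\mathfrak B$ with respect to a convex cone $\mathcal K$ with nonempty interior. If $V^*$ is weakly maximal, separating $V(\mathfrak B)-\mathcal K$ from $V^*+\Int\mathcal K$ gives a nonzero functional in the dual cone that is maximized at $V^*$. The converse holds because such a functional is positive on $\Int\mathcal K$. As in \cite[Xia, 2023]{X}, we work with functionals given by measures. Their nonnegativity corresponds to the natural ordering, and is what makes (\ref{e:V}) concave.}

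\begin{assumption}\label{as:2}
(i) The functions $U$ and $u_i(s,\cdot)$ are concave and $C^2$ on $\R_{++}$ and $\R^n_{++}$, respectively. The function $u$ is jointly measurable, and for each $s$ its gradient and Hessian in $c$ are locally bounded on $\cR\times\R^n_{++}$.\\
(ii) $U'$ is a $C^1$-diffeomorphism of $\R_{++}$. For each $s$ and each nonzero compactly supported measure $0\le\tilde w\le w$, the map $\int\nabla u_i(s,\cdot)\,\tilde w(\dd i)$ is a $C^1$-diffeomorphism of $\R^n_{++}$.\\
(iii) For some $\eta>0$, the plan determined by
\begin{equation}\label{e:foc}
\langle w,\nabla u(s,c_s)\rangle_{\I_s}=\eta\xi_sP_s,\qquad \frac AT\,U'(X_T)=\eta\xi_T
\end{equation}
has $\E[F]=X_0$ and a finite value in (\ref{e:V}). Here $c_s:=0$ if $w(\I_s)=0$, and $X_T:=0$ if $A=0$.
\end{assumption}

From now on $(c,X_T)$ denotes this plan. It is the unique maximizer of (\ref{e:V}), since it exhausts the budget and, by concavity, is the unique pointwise maximizer of the Lagrangian with multiplier $\eta$.

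\section{Optimal investment}\label{s:3}

\subsection{Portfolio structure}

We first construct the velocity of the boundary. Enumerate the closed balls in $\Int\cR$ with rational center $z$ and rational radius $\kappa>0$. For such a ball and $e\in\Sph$, let $1/p_\cR(e)\in(0,\infty]$ be the distance from $z$ to $\partial\cR$ in the direction $e$, and put
\begin{equation}\label{e:gauge}
p_s(e):=p_\cR(e)\vee\sup_\nu\frac{e\cdot\nu}{(h_{\bI_s}(\nu)-z\cdot\nu)\vee\kappa}.
\end{equation}
By Lemma \ref{lem:1}, $p_s(e)$ is dominated by $\Lambda_s/\kappa^2$. If the ball lies in $\Int\I_s$, the truncation at $\kappa$ has no effect. Since $\bI_s$ is the intersection of its supporting half-spaces, $\partial\I_s$ then consists of the points $z+\rho_s(e)e$, where $\rho_s:=1/p_s$.

Use the first ball that lies in $\Int\I_s$, and set $\D_t\rho_s:=-\rho_s^2\D_tp_s$. The velocity field $\mathbf v$ moves the boundary point $z+\rho_s(e)e$ in the direction $e$ at the rate $\D_t\rho_s(e)$. Let $w(\dd i)=w_i\,\dd i+w^\perp(\dd i)$ be the Lebesgue decomposition of the weight, with a Borel density $w_i$. In polar coordinates, the boundary integral in the original formula is
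\begin{equation}\label{e:flux}
\Phi_{t,s}(\varphi):=\int_{\partial\I_s}\mathbf v\lrcorner(w_i\varphi_i\,\dd i)
=\int_{\Sph}(w_i\varphi_i)\big|_{i=z+\rho_s(e)e}\;\rho_s(e)^{d-1}\,\D_t\rho_s(e)\,\dd e.
\end{equation}
For $d=1$, $\dd e$ is the counting measure on $\{\pm1\}$. We set $\Phi_{t,s}:=0$ when $\Int\I_s=\emptyset$.\footnote{Only the normal component of $\mathbf v$ enters the integral, and it does not depend on the parametrization. Indeed, let $Y(x)$ and $\tilde Y(x)$ be boundary points of a continuously moving convex body. Suppose that they are differentiable at $x_0$ and coincide there at a point with a unique outer unit normal $\nu$, as almost every boundary point has. Outer unit normals $\nu_x$ at $Y(x)$ tend to $\nu$ and satisfy $\nu_x\cdot(\tilde Y(x)-Y(x))\le0$. Dividing by $x-x_0$ on either side of $x_0$ gives $\nu\cdot\tilde Y'(x_0)=\nu\cdot Y'(x_0)$.} Let $\beta_{t,s}$ denote (\ref{e:flux}) with $\varphi=1$ and with $|\D_t\rho_s|$ in place of $\D_t\rho_s$.

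Let $\Theta_s:=\langle w,\nabla^2u(s,c_s)\rangle_{\I_s}$, and let $B_{t,s}$ be the $m\times n$ matrix with columns $\Phi_{t,s}(\partial_ju(s,c_s))$. The risk tolerances and the psychological effect terms are
\begin{align*}
\gamma_s&:=-\eta\xi_s\Theta_s^{-1}P_s,&
\Gamma&:=-\frac{\eta\xi_TT}{A}\,\big((U')^{-1}\big)'\Big(\frac{\eta\xi_TT}{A}\Big),\\
\upsilon_{t,s}&:=B_{t,s}\Theta_s^{-1}P_s,&
\Upsilon_t&:=-\frac{\Gamma}{A}\int_t^T\Phi_{t,s}(1)\,\dd s.
\end{align*}
Those on the left are set to zero if $w(\I_s)=0$, and those on the right if $A=0$.

\begin{assumption}\label{as:3}
(i) For each $s$, the restriction of $w^\perp$ to $\I_s$ is nonrandom.\\
(ii) The quantities $\beta_{t,s}$ and $F\theta_t$, and each term under $\E_t$ in (\ref{e:main}) below, are absolutely integrable in $(t,\omega)$, or in $(t,s,\omega)$ over $t\le s$ where $s$ occurs.
\end{assumption}

Part (i) allows every weight with a density, atoms that the boundary never crosses, and arbitrary weights when $\I$ is nonrandom.

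\begin{theorem}\label{thm:1}
Under Assumptions \ref{as:1}--\ref{as:3}, the optimal plan for $w$ is financed by a portfolio $\Pi^w$ that is unique $\dd t\otimes\dd\PP$-a.e. It is given by $\Pi^w=\Pi^{(\theta)}+\Pi^{(H)}+\Pi^{(P)}+\Pi^{(\I)}$, where
\begin{equation}\label{e:main}
\begin{aligned}
\xi_t\sigma_t\tr\Pi^{(\theta)}_t&=\E_t\bigg[\int_t^T\xi_s(P_s\cdot\gamma_s)\theta_t\,\dd s+\xi_T\Gamma\theta_t\bigg],\\
\xi_t\sigma_t\tr\Pi^{(H)}_t&=\E_t\bigg[\int_t^T\xi_s(P_s\cdot\gamma_s-C_s)H_{\xi,t,s}\,\dd s+\xi_T(\Gamma-X_T)H_{\xi,t,T}\bigg],\\
\xi_t\sigma_t\tr\Pi^{(P)}_t&=\E_t\bigg[\int_t^T\xi_s(H_{P,t,s}+\sigma_{P,t}\tr)\diag(P_s)(c_s-\gamma_s)\,\dd s\bigg],\\
\xi_t\sigma_t\tr\Pi^{(\I)}_t&=-\E_t\bigg[\int_t^T\xi_s\upsilon_{t,s}\,\dd s+\xi_T\Upsilon_t\bigg].
\end{aligned}
\end{equation}
Consequently, the optimal investment policy over any class $\mathcal W$ of weights satisfying the assumptions has the version
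\[
\Pi^*_t=\mathrm{cl}_{L^1}\big\{\Pi^{(\theta)}_t+\Pi^{(H)}_t+\Pi^{(P)}_t+\Pi^{(\I)}_t:\ w\in\mathcal W\big\}.
\]
\end{theorem}

These are the formulas (5.1.1)--(5.1.3) of \cite[Xia, 2023]{X}, where $c_s$ and $C_s$ are written $\psi_{\I_s}$ and $\varPsi_{\I_s}$.

If the boundary crosses an atom of $w$, consumption can jump at the crossing, and the boundary term has no classical meaning. The formula survives if the boundary is replaced by a thin layer. For $\delta>0$, put $\chi^\delta_s(i):=(1-\dist(i,\bI_s)/\delta)^+$. Keeping $\eta$ fixed, replace
\[
w|_{\I_s},\quad\Phi_{t,s}(\varphi),\quad\beta_{t,s}\qquad\text{by}\qquad
\chi^\delta_sw,\quad\int\varphi\,\D_t\chi^\delta_s\,\dd w,\quad\int|\D_t\chi^\delta_s|\,\dd w
\]
in all the definitions above. This gives a plan $(c^\delta,X^\delta_T)$ and, through (\ref{e:main}), a process $\Pi^{w,\delta}$.

\begin{proposition}\label{pro:2}
Let Assumptions \ref{as:1} and \ref{as:2} hold, with no restriction on $w^\perp$. Suppose that, along a sequence $\delta\downarrow0$, the modified quantities satisfy Assumption \ref{as:3}(ii), and that $\xi C^\delta$ and $\xi_TX^\delta_T$ are uniformly integrable on $[0,T]\times\Omega$ and $\Omega$, respectively. Then $\Pi^{w,\delta}$ converges in $\dd t\otimes\dd\PP$-measure to the portfolio financing the optimal plan for $w$.
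\end{proposition}

\subsection{Examples}

The first example shows that Assumption \ref{as:1}(ii) cannot be omitted. The second shows that it does not follow from differentiability of the coefficients alone.

\medskip
\textbf{Example 1. (A nondifferentiable drift)}\quad Take $m=d=1$, $n=2$, $T=3$, $\cR=\R$, a constant $r>0$, $\sigma=1$, $\theta=0$, and $P\equiv\1$. Let $U=\log$ and $u_i(s,c)=\alpha_i\log c_1+(1-\alpha_i)\log c_2$, with $\alpha_i\in(0,1)$ continuous in $i$. In (\ref{e:ito}), take $I_{1,0}=[0,1]$ and $f_{1,s}=[0,1_{\{s>1,\,W_1>0\}}]$, and let all other data vanish. These bounded adapted coefficients are allowed in \cite[Xia, 2023]{X}, and
\[
\I_s=\big[0,\,1+(s-1)^+1_{\{W_1>0\}}\big].
\]
By (\ref{e:foc}), $F=(1+1/T)A/\eta$. If $w$ is Lebesgue measure on $[0,3]$, then $A=3+2\cdot1_{\{W_1>0\}}$. Thus $F$ is not constant, and by (\ref{e:M}) the optimal portfolio is nonzero.

For $s>1$, the right endpoint of $\I_s$ is not in $\DD^{1,2}$, by Lemma \ref{lem:2}(i) with $(a,b)=(0,1)$. So the boundary has no Malliavin velocity. Its pathwise velocity exists and is zero a.s., because $\I$ is locally constant on $\{W_1\ne0\}$. With that velocity the formula returns $\Pi^*=\{0\}$, which is false. \hfill$\lozenge$

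\medskip
\textbf{Example 2. (A collapsing intersection)}\quad Take $m=1$, $d=2$, $T=3$, and $\alpha=\tanh W_1$. Let $I_1$ be the unit disc and $I_3=\{0\}$. Let $I_2$ start from $[-1,1]\times[0,1]$ and have no diffusion. Its drift is $\{0\}$ on $[0,1]$, the segment joining $\pm2(1,\alpha)$ on $(1,2]$, and $\{(0,-4)\}$ on $(2,3]$. The coefficient conditions in Proposition \ref{pro:1}(ii) hold. For $2\le s\le\tau$,
\[
L_s=\big\{i\in[-1,1]\times[0,1]:\ i_2\le1+|\alpha|+\alpha i_1-4(s-2)\big\}.
\]
This set shrinks to the point $(\operatorname{sgn}W_1,0)$ at time $\tau=2+(1+2|\alpha|)/4<11/4$. Hence, for $s\ge11/4$, we have $h_{\bI_s}((1,0))=1+\operatorname{sgn}W_1\notin\DD^{1,2}$. \hfill$\lozenge$

\section{Conclusions}\label{s:4}

Under Assumptions \ref{as:1}--\ref{as:3}, the four-way decomposition is the chain rule for optimal expenditure. Expenditure depends on deflated prices and on aggregated marginal utility. Changes in the former give the mean--variance, market, and commodity price components. Changes in the latter give the indecisiveness component, which polar coordinates identify as a boundary integral. The examples show that differentiability of the index set has to be checked, particularly when a running intersection collapses. We do not claim that our differentiability and integrability conditions are the weakest possible.

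\appendix

\section{Mathematical proofs}\label{A}

\noindent\textbf{Lemma \ref{lem:1}}
\begin{proof}
The maximum $Z_N$ of the first $N$ members is dominated by $\Lambda$, so the Poincar\'e inequality gives $\operatorname{Var}Z_N\le\E[\Lambda^2]$. Since $Z_N$ converges a.s.\ to the finite supremum $Z$, Chebyshev's inequality shows that the means are bounded too. Thus $(Z_N)$ is bounded in $\DD^{1,2}$, and a subsequence converges weakly there, necessarily to $Z$. The set of variables dominated by $\Lambda$ is closed and convex, hence weakly closed.
\end{proof}

\noindent\textbf{Proposition \ref{pro:1}}
\begin{proof}
(i) We have $h_{\bI_s}=h_{I_{1,s}}+h_{L_s}+\sup_{v\le s}h_{I_{3,v}}$. By continuity, this supremum and all those below can be taken over countable sets. In view of Lemma \ref{lem:1}, only $h_{L_s}$ needs attention, and there is nothing to prove if $I_2$ is nonrandom.

If $d=1$, let $a_v$ be the running maximum of the left endpoint of $I_2$, and $b_v$ the running minimum of its right endpoint. Then $L_s=[\sup_{v\le s}(a_v\wedge b_v),\inf_{v\le s}(a_v\vee b_v)]$, and Lemma \ref{lem:1} applies.

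In the last case we use the error bound argument of \cite[Robinson, 1975]{R}. Let $z$ be the center of the ball, and put $\Delta(i):=\sup_{v\le s,\,\nu}(i\cdot\nu-h_{I_{2,v}}(\nu))^+$. For $i\in I_{2,0}$, the point $(\kappa i+\Delta(i)z)/(\kappa+\Delta(i))$ satisfies every support inequality defining $L_s$. It lies within distance $K\Delta(i)$ of $i$, where $K:=\operatorname{diam}(I_{2,0})/\kappa$. As $\Delta$ vanishes on $L_s\subseteq I_{2,0}$,
\[
h_{L_s}(\nu)=\sup_{i\in I_{2,0}}\big(i\cdot\nu-K\Delta(i)\big),
\]
and Lemma \ref{lem:1} applies again.

(ii) For selectors, apply Lemma \ref{lem:1} to $\sup_k\nu\cdot Y_{q,k,s}$. For coefficients, use
\[
\D_t\int_0^sg_v\,\dd W_v=g_t\tr1_{\{t\le s\}}+\int_0^s\D_tg_v\,\dd W_v.
\]
By Doob's inequality, $\Lambda^2:=\sum_{q,k}\sup_s\|\D\int_0^sg_{q,k,v}\dd W_v\|^2$ is integrable. By Lemma \ref{lem:1}, (\ref{e:ito}) is then dominated by $\Lambda+\int_0^T\lambda_v\dd v$.
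\end{proof}

\noindent\textbf{Theorem \ref{thm:1}}
\begin{proof}
We use the terminology of Appendix \ref{B}. A line is parametrized by $x\in\R$, and a dot denotes the derivative along it.

\medskip
\emph{Step 1: the moving boundary.} Fix $s$ with $\E\int_0^T\beta_{t,s}\dd t<\infty$, which holds for a.e.\ $s$, and suppress it from the notation. Let $\varphi$ be a locally bounded Borel map from $\cR$ to a separable Banach space. We claim that
\begin{equation}\label{e:transport}
\langle w,\varphi\rangle_{\I}\ \text{ has derivative }\ \Phi_t(\varphi)\ \text{ along lines.}
\end{equation}

Apply Lemma \ref{lem:2}(i) to countably many $h_{\bI}(\nu)$. On almost every line, for $x<x'$ outside a null set,
\[
\sup_\nu\big|h_{\bI(x)}(\nu)-h_{\bI(x')}(\nu)\big|\le\sqrt T\int_x^{x'}\Lambda.
\]
The left side is the Hausdorff distance. So $\bI(x)$ extends to a continuous curve of compact convex sets, and we put $\I(x):=\cR\cap\bI(x)$.

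For $N\ge1$, let $f(i):=(w_i\wedge N)\varphi_i$ and $Z(x):=\int_{\I(x)}f\,\dd i$. The function $Z$ is continuous by dominated convergence, because the boundary of a convex set is Lebesgue-null. It vanishes where $\I(x)$ has no interior. On the open set of $x$ where a given ball of our enumeration lies in $\Int\I(x)$,
\[
Z(x)=\int_{\Sph}\int_0^{\rho(x,e)}f(z+\varrho e)\varrho^{d-1}\,\dd\varrho\,\dd e.
\]
By Lemma \ref{lem:2}(i) applied to (\ref{e:gauge}), for a.e.\ $e$ the function $\rho(\cdot,e)$ is locally absolutely continuous on this set, with $|\dot\rho|\le\sqrt T\rho^2\Lambda/\kappa^2$. The substitution rule, which holds for bounded Borel integrands, and Fubini's theorem show that $Z$ is locally an indefinite integral of
\[
\int_{\Sph}f(z+\rho e)\,\rho^{d-1}\dot\rho\,\dd e.
\]
In particular, any two of the countably many balls give the same value a.e.\ where both apply. So we may use the ball chosen in (\ref{e:flux}).

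The norm of this derivative is at most $\sup_{\I(x)}\|\varphi\|\int_0^T\beta_t\,\dd t$, which is locally integrable in $x$ and independent of $N$. By Lemma \ref{lem:2}(iii), $Z$ is its indefinite integral on the whole line, and we can let $N\to\infty$. The singular part of $w$ adds a constant, by Assumption \ref{as:3}(i). This proves (\ref{e:transport}). It also shows that, at every $x$, the continuous version equals $\int\varphi\,\dd\tilde w_x$ for a compactly supported measure $0\le\tilde w_x\le w$ that does not depend on $\varphi$.

\medskip
\emph{Step 2: optimal expenditure.} This step is deterministic. Let $y\in\R^n_{++}$. Let $G$ be either zero or a $C^1$-diffeomorphism of $\R^n_{++}$ that is the gradient of a concave function. Put $c:=G^{-1}(\eta y)$, or $c:=0$ if $G=0$, and let $\mathcal E(G,y):=y\cdot c$. Convergence of $G$ means convergence in $C^1(Q;\R^n)$ for every box $Q=[1/N,N]^n$.

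Suppose that $G\ne0$ and choose $Q$ with $c\in\Int Q$. The map $(G,y,c)\mapsto G(c)-\eta y$ is $C^1$ on $C^1(Q;\R^n)\times\R^n\times\Int Q$. Its derivative $\Theta$ in $c$ is symmetric and invertible at the given point. By the implicit function theorem, $c$ is locally a $C^1$ function of $(G,y)$, and along curves $\Theta\dot c+\dot G(c)=\eta\dot y$. With $\gamma:=-\eta\Theta^{-1}y$, this gives
\begin{equation}\label{e:dexp}
\dot{\mathcal E}=(c-\gamma)\cdot\dot y-\dot G(c)\cdot\Theta^{-1}y.
\end{equation}

The function $\mathcal E$ is also continuous at $G=0$. Indeed, for $G\neq0$ and $\varepsilon>0$, concavity gives
\[
\big(\eta y-G(\varepsilon\1)\big)\cdot(c-\varepsilon\1)\le0.
\]
As $(G,y)\to(0,y_0)$, the first factor tends to $\eta y_0\in\R^n_{++}$. Since $c\ge0$, we get $\limsup\mathcal E\le\varepsilon\,y_0\cdot\1$, and $\varepsilon$ is arbitrary.

Now let $x\mapsto(G,y)$ be a curve of such pairs that is an indefinite integral in each $C^1(Q;\R^n)\times\R^n$. By Lemma \ref{lem:2}(iii), $\mathcal E$ is an indefinite integral of (\ref{e:dexp}), taken to be zero where $G=0$, provided that this expression is locally integrable.

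\medskip
\emph{Step 3: the cost of the plan.} For consumption, take $y=\xi_sP_s$ and $G=\langle w,\nabla u(s,\cdot)\rangle_{\I_s}$, so that $\mathcal E=\xi_sC_s$. Apply Lemma \ref{lem:2}(i) to $\log y$, and Step 1 to $\varphi_i=\nabla u_i(s,\cdot)\in C^1(Q;\R^n)$. Together with Assumption \ref{as:2}, they show that $(G,y)$ is a curve as in Step 2 on almost every line. By (\ref{e:H}) and (\ref{e:dexp}), for $t\le s$,
\begin{equation}\label{e:DC}
\begin{aligned}
\D_t(\xi_sC_s)=\xi_s\big[&(P_s\cdot\gamma_s-C_s)(\theta_t+H_{\xi,t,s})\\
&+(H_{P,t,s}+\sigma_{P,t}\tr)\diag(P_s)(c_s-\gamma_s)-\upsilon_{t,s}\big].
\end{aligned}
\end{equation}
For $t>s$ the derivative is zero, because $y$ and $p_s(e)$ are $\mathcal F_s$-measurable.

For the bequest, use Step 2 in dimension one with $y=\xi_T$ and $G=(A/T)U'$. By (\ref{e:transport}) and Lemma \ref{lem:2}(ii), $\D_tA=\int_t^T\Phi_{t,s}(1)\dd s$. Here $\gamma=\Gamma$ and $\dot G(X_T)=\eta\xi_T\dot A/A$, so (\ref{e:dexp}) gives
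\begin{equation}\label{e:DX}
\D_t(\xi_TX_T)=\xi_T\big[(\Gamma-X_T)(\theta_t+H_{\xi,t,T})-\Upsilon_t\big].
\end{equation}
The right sides of (\ref{e:DC}) and (\ref{e:DX}) are integrable by Assumption \ref{as:3}(ii), which supplies the proviso in Step 2. By Lemma \ref{lem:2}(ii), $F$ has along lines the integrable derivative
\[
\D_tF=\int_t^T\D_t(\xi_sC_s)\,\dd s+\D_t(\xi_TX_T).
\]

\emph{Step 4: the portfolio.} If $\Pi$ finances the plan, It\^o's formula gives
\begin{equation}\label{e:M}
M_t:=\xi_tX_t+\int_0^t\xi_sC_s\,\dd s=X_0+\int_0^t\xi_s(\sigma_s\tr\Pi_s-X_s\theta_s)\tr\dd W_s.
\end{equation}
This nonnegative local martingale has $\E[M_T]=\E[F]=X_0$, so $M_t=\E_t[F]$. That determines $X$ and $\Pi$. Conversely, the martingale representation of $\E_t[F]$ defines through (\ref{e:M}) a wealth process $X\ge0$ and a financing portfolio. By Lemma \ref{lem:2}(iv),
\[
\xi_t\sigma_t\tr\Pi^w_t=\E_t\bigg[\bigg(\int_t^T\xi_sC_s\,\dd s+\xi_TX_T\bigg)\theta_t+\D_tF\bigg].
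\]
Substitute (\ref{e:DC}) and (\ref{e:DX}). The terms $\xi_sC_s\theta_t$ and $\xi_TX_T\theta_t$ cancel, leaving the sum of the four lines of (\ref{e:main}). Collecting these portfolios over $w\in\mathcal W$ and taking the closure gives the last assertion.
\end{proof}

\noindent\textbf{Proposition \ref{pro:2}}
\begin{proof}
Since $\dist(i,\bI_s)=\sup_\nu(i\cdot\nu-h_{\bI_s}(\nu))^+$, Lemma \ref{lem:1} shows that $\chi^\delta_s(i)$ is dominated by $\Lambda_s/\delta$. The analog of Step 1 therefore follows by integrating Lemma \ref{lem:2}(i) against $\varphi\,\dd w$. Steps 2--4 are unchanged, so $\Pi^{w,\delta}$ finances $(c^\delta,X^\delta_T)$ from the initial wealth $\E[F^\delta]$.

As $\delta\downarrow0$, we have $\chi^\delta_s\downarrow1_{\I_s}$ on $\cR$. The continuity of $\mathcal E$ and uniform integrability give $\xi C^\delta\to\xi C$ and $\xi_TX^\delta_T\to\xi_TX_T$ in $L^1$. By Doob's maximal inequality, the continuous martingales $\E_t[F^\delta-F]$ tend to zero uniformly in probability. Hence so do their quadratic variations. The claim now follows from (\ref{e:M}), whose derivation did not use Assumption \ref{as:3}.
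\end{proof}

\section{A brief review of differentiation along lines}\label{B}

The space $\DD^{1,p}$ is the closure of the smooth cylindrical functionals under the norm $(\E[|Z|^p+\|\D Z\|^p])^{1/p}$. The proof of Theorem \ref{thm:1} uses only the following standard facts about $Z,Z'\in\DD^{1,2}$; see \cite[Nualart, 2006, Chap.~1]{N}.
\begin{itemize}
\item If $\phi$ is $K$-Lipschitz, then $\phi(Z)\in\DD^{1,2}$ and $\|\D\phi(Z)\|\le K\|\D Z\|$. Also, $Z\vee Z'\in\DD^{1,2}$ and $\|\D(Z\vee Z')\|\le\|\D Z\|\vee\|\D Z'\|$.
\item The Poincar\'e inequality $\operatorname{Var}Z\le\E[\|\D Z\|^2]$ holds.
\item If $Z$ is $\mathcal F_s$-measurable, then $\D_tZ=0$ for $t>s$. This also holds in $\DD^{1,1}$.
\end{itemize}

Fix $0\le a<b\le T$ and a coordinate $k\le m$, with unit vector $\mathbf e_k$. Write
\[
W_t=W^\circ_t+x\,(t\wedge b-t\wedge a)\,\mathbf e_k,\qquad x:=\frac{W^k_b-W^k_a}{b-a}.
\]
The normal variable $x$ is uncorrelated with $W^\circ$, hence independent of it, and $W^\circ=W$ on $[0,a]$. A \emph{line} is obtained by fixing $W^\circ$ and letting $x$ range over $\R$. The density $\pi$ of $x$ is locally bounded below. So an integrable random variable is locally integrable on almost every line, and an almost sure statement holds a.e.\ on almost every line.

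We say that $Z$ \emph{has derivative $\D Z$ along lines} if, for every $(a,b,k)$ and on almost every line, $Z$ agrees a.e.\ with an indefinite integral of
\[
\dot Z:=\int_a^b\D^k_tZ\,\dd t.
\]
On such a line we replace $Z$ by this continuous version. For Banach-valued $Z$, integrals are taken in the sense of Bochner.

\begin{lemma}\label{lem:2}
(i) Every $Z\in\DD^{1,1}$ has its Malliavin derivative as a derivative along lines.

(ii) Suppose that $Z_s$ has derivative $\D Z_s$ along lines for a.e.\ $s$, and that $Z_s$ and $\D_tZ_s$ are integrable in $(s,\omega)$ and $(t,s,\omega)$, respectively. Then $\int_0^TZ_s\dd s$ has derivative $\int_0^T\D Z_s\dd s$ along lines.

(iii) Let $Z$ be a continuous function on $\R$ that vanishes outside an open set $O$. Suppose that on $O$ it is locally an indefinite integral of $\dot Z$, and that $\dot Z1_O$ is locally integrable on $\R$. Then $Z$ is an indefinite integral of $\dot Z1_O$ on $\R$.

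(iv) Suppose that $F\in L^1(\Omega)$ has derivative $\D F$ along lines, with $\E\int_0^T|\D_tF|\dd t<\infty$. Then $M_t:=\E_t[F]$ satisfies $\dd M_t=\E_t[\D_tF]\tr\dd W_t$.
\end{lemma}

\begin{proof}
(i) For smooth cylindrical functionals this is the ordinary chain rule. Approximate $Z$ by them with summable errors in $\DD^{1,1}$. On almost every line, the approximations and their derivatives converge in $L^1_{\rm loc}(\R)$.

(ii) For test functions $\phi$ on $\R$, integrate the identity $\int Z_s\phi'\,\dd x=-\int\dot Z_s\phi\,\dd x$ in $s$ and use Fubini's theorem.

(iii) Let $x_1<x_2$. By continuity, the integral of $\dot Z$ over a component of $O\cap(x_1,x_2)$ is the increment of $Z$ across it. The function $Z$ vanishes at every endpoint of a component, except possibly at $x_1$ and $x_2$. So the increments sum to $Z(x_2)-Z(x_1)$.

(iv) On a line, insert $F(x)=F(0)+\int_0^x\dot F$ and apply Fubini's theorem on each half-line. This gives
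\[
\int|F\pi'|\,\dd x\le2\pi(0)|F(0)|+\int|\dot F|\pi\,\dd x,\qquad-\int F\pi'\,\dd x=\int\dot F\pi\,\dd x.
\]
Since $|F(0)|\le\int_0^1(|F|+|\dot F|)\dd x$, the first bound is at most a constant times $\int(|F|+|\dot F|)\pi\,\dd x$. Moreover, $-\pi'/\pi=(b-a)x=W^k_b-W^k_a$. Averaging over lines shows that $F(W^k_b-W^k_a)$ is integrable for all $a<b$, and that
\[
\E_a[M_bW^k_b]-M_aW^k_a=\E_a\big[F(W^k_b-W^k_a)\big]=\E_a\bigg[\int_a^b\E_t[\D^k_tF]\,\dd t\bigg].
\]
Thus $MW^k-\int_0^\cdot\E_t[\D^k_tF]\dd t$ is a martingale. This identifies the covariation of $M$ and $W^k$, and hence the integrand in the martingale representation of $M$.
\end{proof}

\end{document}
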